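\documentclass[onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\TrR}{\operatorname{Tr}_{\rm R}}
\newcommand{\TrS}{\operatorname{Tr}_{\rm S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A corrected AIC for large systems of seemingly unrelated regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closed-form correction to Akaike's information criterion (AIC) is derived for Gaussian seemingly unrelated regressions in which the number of equations is a fraction $\gamma\in(0,1)$ of the sample size $N$ and the number $K$ of coefficients is $O(N)$. The penalty is a function of the eigenvalues of a partial trace of a generalized least squares hat matrix. We assume that the coefficients are not concentrated on a few linear combinations of the responses. For candidates with approximation error $O(N)$, whose Kullback-Leibler informations differ on the scale $N$, the criterion then reproduces these differences up to $o(N)$. From subexponentially many candidates, it selects one that is within $o(N)$ of the best such candidate. The covariates may outnumber the observations, provided that the fitted covariance is bounded below by a small matrix comparable to the true one. When different equations have weakly related covariates, the penalty reduces to $2K/(1-\gamma)^{3}$, and AIC favours overspecified models once $\gamma>1/2$.
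\end{abstract}

\maketitle

\section{Introduction}

Akaike's information criterion (AIC) charges two units for every fitted parameter \cite{akaike}. In regression this is too little when parameters are plentiful relative to observations. The exact charge for a correctly specified model is known for one Gaussian response \cite{sugiura,hurvich} and for several responses that share their covariates \cite{bedrick}, and underspecified models of the latter kind are treated in Ref.\ \cite{satoh}. For shared covariates there is also a detailed theory in which the number $p$ of responses is proportional to the sample size $N$ \cite{fsy,ywf,bfh}. All of this work uses the fact that the residuals are a fixed projection of the responses.

That fact fails for the seemingly unrelated regressions (SUR) of Zellner \cite{zellner}, where each equation has its own covariates. The estimators are defined implicitly, and the likelihood can have several maxima \cite{drton} or be unbounded. Van Velsen \cite{velsen} calculated the $N^{-1}$ term of the bias of AIC for a fixed number of equations and coefficients. The term involves partial traces of a projection that depends on the unknown error covariance. He replaced it by a lower bound to obtain a corrected criterion, AICc. Estimation in large SUR systems has been studied under sparsity of the inverse covariance \cite{tcm}, but we know of no closed-form counterpart of the corrections of Refs.\ \cite{sugiura,hurvich,bedrick} for such systems.

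The objective of this work is to supply one. We let $\gamma=p/N$ tend to a limit in $(0,1)$ and allow $K=O(N)$ coefficients, as when many units each have a few covariates. The Kullback-Leibler information of a reasonable candidate then has a part of order $N^{2}$ that all candidates share, and a part of order $N$ that decides between them. A criterion must therefore be accurate to $o(N)$. We show that a single partial trace gives this accuracy, as long as a second partial trace is small. The errors are normal. The number of distinct covariates may exceed $N$, and no candidate needs to be correct.

In Sec.\ \ref{sec:crit}, the criterion is defined and its accuracy is stated for all roots of the likelihood equations in a neighbourhood of the true mean. In Sec.\ \ref{sec:sel}, the maximum likelihood fits of candidates with approximation error $O(N)$ are placed in that neighbourhood, with a floor on the covariance where necessary. This gives an oracle inequality and a comparison with AIC and AICc. Limitations are discussed in Sec.\ \ref{sec:disc}, and Appendices \ref{A}, \ref{B} and \ref{C} hold the proofs.

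The proofs borrow a decomposition in the style of Frieze and Kannan \cite{frieze}, the use of Gaussian width as a measure of complexity \cite{eldan}, and the leave-one-out method for resolvents \cite{bai}. One intermediate identity, Eq.\ (\ref{cavity}), is an analogue of the multi-task cross-validation formula of Tan, Romon and Bellec \cite{trb}, with subjects and responses in exchanged roles.

\section{AIC and AICs}
\label{sec:crit}

The data are
\begin{equation}
Y=\mu+\mathcal{E},
\end{equation}
where $\mu$ is an arbitrary $N\times p$ matrix and the rows of $\mathcal{E}$ are independent $N_{p}(0,\Sigma_{0})$ vectors, with $\Sigma_{0}$ positive definite. A candidate model has an unrestricted covariance $\Sigma$ and mean $ZB$, where $Z$ is non-random and $B$ holds $K$ free coefficients and zeroes elsewhere. The covariates of equation $i$ form a matrix $X_{i}$ of full column rank $k_{i}$, and $X$ is the block-diagonal matrix of the $X_{i}$. We write $M$ for the rank of $(X_{1},\ldots,X_{p})$. With $\cL$ the Gaussian log-likelihood, the Kullback-Leibler information is
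\begin{equation}
\Delta(B,\Sigma)=Np\ln2\pi+N\ln\Det\Sigma+\Tr(ZB-\mu)^{\rm T}(ZB-\mu)\Sigma^{-1}+N\Tr\Sigma_{0}\Sigma^{-1}.
\end{equation}
Let $\Sigma(B)=N^{-1}(Y-ZB)^{\rm T}(Y-ZB)$. A {\em root} is a stationary point $\hat B$ of $\ln\Det\Sigma(B)$, together with $\hat\Sigma=\Sigma(\hat B)$. The values of $\Delta$ and $\cL$ at $(\hat B,\hat\Sigma)$ are denoted by $\hat\Delta$ and $\hat\cL$. Their values at mean $\mu$ and covariance $N^{-1}\mathcal{E}^{\rm T}\mathcal{E}$ are denoted by $\Delta_{*}$ and $\cL_{*}$. Thus $\hat\Delta-\Delta_{*}$ is the cost of not knowing the mean. The variable
\begin{equation}
\xi=\Delta_{*}+2\cL_{*}-\frac{Np(p+1)}{N-p-1}
\end{equation}
has expectation zero, by the formula for the mean of an inverse Wishart matrix, and is the same for all candidates.

We use the partial traces of Ref.\ \cite{velsen}. If $P$ consists of $N\times N$ blocks $P_{ij}$, with $1\le i,j\le p$, then $\TrR P=\sum_{i}P_{ii}$ and $(\TrS P)_{ij}=\Tr P_{ij}$. For
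\begin{equation}
P_{0}=X\{X^{\rm T}(\Sigma_{0}^{-1}\otimes I_{N})X\}^{-1}X^{\rm T}(\Sigma_{0}^{-1}\otimes I_{N}),
\label{P0}
\end{equation}
both partial traces have trace $K$. They describe how the coefficients are spread over directions in the space of subjects and in the space of responses, respectively.

The criterion is calculated as follows. Replace each $X_{i}$ by its residual from a least squares regression on the $p$ columns of $Y-Z\hat B$. Insert the resulting matrices and $\hat\Sigma$ in Eq.\ (\ref{P0}), with a generalized inverse if necessary, and call the result $\hat P$. Let $l_{1},\ldots,l_{N}\in[0,p]$ be the eigenvalues of $\TrR\hat P$. The spectrally corrected AIC is
\begin{equation}
{\rm AICs}=-2\hat\cL+\frac{Np(p+1)}{N-p-1}+{\rm pen},\qquad
{\rm pen}=N^{3}\sum_{n=1}^{N}\left\{\frac{1}{(N-p)^{2}}-\frac{1}{(N-p+l_{n})^{2}}\right\}.
\label{aics}
\end{equation}
It uses only the fit of the candidate itself.

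All quantities may depend on $N$. We assume the following.
\begin{itemize}
\item[(H1)] $\gamma=p/N$ converges to a limit in $(0,1)$.
\item[(H2)] There are $e^{o(N)}$ candidates, each with $K\le qN$ for a constant $q$.
\item[(H3)] $\Tr(\TrS P_{0})^{2}=o(N^{2})$, uniformly over the candidates.
\end{itemize}
Given (H2), assumption (H3) holds for every $\Sigma_{0}$ if $M=o(N)$. It holds for every design if $\max_{i}k_{i}$ times the condition number of the error correlation matrix is $o(N)$. Both facts are checked in Appendix \ref{C}. Distance from the true mean is measured by
\begin{equation}
{\rm dist}(B)^{2}=N^{-1}\Tr(ZB-\mu)^{\rm T}(ZB-\mu)\Sigma_{0}^{-1}.
\end{equation}

\begin{theorem}
\label{thm1}
Assume (H1)--(H3) and fix $\rho,\eta>0$. There is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every root of every candidate with ${\rm dist}(\hat B)\le\rho$ satisfies
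\begin{equation}
|\hat\Delta-{\rm AICs}-\xi|\le\eta N
\qquad\mbox{and}\qquad
\hat\Delta-\Delta_{*}\ge c_{\gamma}K-\eta N,
\label{main}
\end{equation}
where $c_{\gamma}=\gamma^{-1}\{(1-\gamma)^{-2}-1+2\ln(1-\gamma)\}>0$.
\end{theorem}

The first inequality concerns the realized information, and $\xi$ cancels when two fits are compared. The second shows that, for $K$ of order $N$, the error is small relative to the cost being estimated.

The proof also gives $\sum_{n}l_{n}=K-o_{p}(N)$ at these roots. The summand of Eq.\ (\ref{aics}) is concave in $l_{n}$ and vanishes at zero, so
\begin{equation}
\frac{2-\gamma}{(1-\gamma)^{2}}\,K-o_{p}(N)\le{\rm pen}\le\frac{2}{(1-\gamma)^{3}}\,K.
\label{bounds}
\end{equation}
The lower bound is attained for shared covariates, where every $l_{n}$ is $0$ or $p$, and it agrees with Ref.\ \cite{bedrick}. Van Velsen's finding that shared covariates need the smallest correction therefore survives in large systems. His AICc, however, charges $2+3\gamma+o(1)$ per coefficient, which is below both bounds. At $\gamma=1/2$, AIC charges $2$ and AICc charges $3.5$, whereas the correct charge lies between $6$ and $16$.

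A formal expansion of Eq.\ (\ref{aics}) gives
\[
{\rm pen}=2K+N^{-1}\{6Kp-3\Tr(\TrR\hat P)^{2}\}+\ldots.
\]
The terms in braces are the candidate-dependent terms of the bias coefficient of Ref.\ \cite{velsen} that can be of order $N^{2}$ under (H1)--(H3). Equation (\ref{aics}) sums the series that they begin. Its dependence on the data cannot be avoided: Appendix \ref{C} gives one design for which two values of $\Sigma_{0}$ require penalties that differ by order $N$.

\section{Selection of a model}
\label{sec:sel}

If $M>N-p$, then almost surely a combination of the responses with non-zero weights lies in the span of the covariates, and the likelihood is unbounded. With three distinct covariates per equation, this happens for $\gamma>1/4$. As is done for normal mixtures \cite{hathaway}, we then keep the covariance away from singularity. The {\em fit} of a candidate is defined in either of two ways.
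\begin{itemize}
\item[(F1)] $\hat B$ minimizes $\Det\Sigma(B)$ subject to $\Sigma(B)\succeq\Sigma_{\rm f}$. The floor may be random. With probability tending to one, it satisfies $a\Sigma_{0}\preceq\Sigma_{\rm f}\preceq\frac14(1-\sqrt\gamma)^{2}\Sigma_{0}$ for a constant $a>0$. A candidate without a feasible $B$ is discarded.
\item[(F2)] $\hat B$ is the ordinary maximum likelihood estimator, and all candidates satisfy $M+p\le(1-c)N$ for a constant $c>0$.
\end{itemize}
If the eigenvalues of $\Sigma_{0}$ lie in a known compact subinterval of $(0,\infty)$, a small multiple of $I_{p}$ is a valid floor.

Fix $b<\infty$, and call a candidate {\em adequate} if $\min_{B}{\rm dist}(B)\le b$. This means that its approximation error $N\min_{B}{\rm dist}(B)^{2}$ is at most $b^{2}N$. Correct and overspecified candidates are adequate, as are those whose squared bias is of the order of the penalty.

\begin{theorem}
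\label{thm2}
Assume (H1)--(H3) and (F1) or (F2). There is $\rho$ such that, with probability tending to one, the fit of every adequate candidate is a root with ${\rm dist}(\hat B)\le\rho$. If some candidate is adequate, then the fit that minimizes AICs over all candidates satisfies
\begin{equation}
\hat\Delta_{\rm selected}\le\min_{\rm adequate}\hat\Delta+o_{p}(N).
\label{oracle}
\end{equation}
If, in addition, $K/N$ is bounded away from zero for the adequate candidates, then
\begin{equation}
\hat\Delta_{\rm selected}-\Delta_{*}\le\{1+o_{p}(1)\}\min_{\rm adequate}(\hat\Delta-\Delta_{*}).
\label{ratio}
\end{equation}
\end{theorem}

The penalty becomes a count of coefficients when the equations have weakly related covariates, in the sense that
\begin{equation}
\Tr(\TrR P_{0})^{2}=o(N^{2})
\label{weak}
\end{equation}
uniformly over the candidates. For example, Eq.\ (\ref{weak}) holds with probability tending to one if the $k_{i}$ are bounded, each equation has its own independently drawn standard normal covariates, and the error correlation matrix has a bounded condition number. This is the many-equation version of the design simulated in Ref.\ \cite{velsen}.

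\begin{theorem}
\label{thm3}
Assume (H1)--(H3), (F1) or (F2), and Eq.\ (\ref{weak}). Uniformly over the adequate candidates,
\begin{equation}
{\rm pen}=\frac{2K}{(1-\gamma)^{3}}+o_{p}(N).
\label{count}
\end{equation}
Uniformly over the candidates that contain $\mu$,
\begin{equation}
2(\hat\cL-\cL_{*})=\frac{K}{1-\gamma}+o_{p}(N),\qquad
\hat\Delta-\Delta_{*}=\left\{\frac{2}{(1-\gamma)^{3}}-\frac{1}{1-\gamma}\right\}K+o_{p}(N).
\label{wilks}
\end{equation}
\end{theorem}

Under these assumptions, consider two candidates that contain $\mu$ and whose numbers of coefficients differ by order $N$. With probability tending to one, the smaller has the smaller Kullback-Leibler information, and AICs prefers it for every $\gamma$. AIC prefers the smaller if $\lim\gamma<1/2$ and the larger if $\lim\gamma>1/2$. For shared covariates the corresponding threshold is about $0.797$ \cite{fsy,ywf}. The preference of AICc changes where $2+3\gamma=(1-\gamma)^{-1}$, that is, at $\gamma=(1+\sqrt{13})/6\approx0.768$.

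\section{Discussion}
\label{sec:disc}

In a large system, a coefficient is cheapest when its covariate appears in every equation, and most expensive when its covariate is unrelated to the others. Equation (\ref{aics}) covers these cases and all mixtures of them, such as common intercepts combined with covariates that have a factor structure. The same formula serves for correct and for adequate underspecified candidates. This addresses, for large systems, the question about infinite dimensional data-generating models raised in Ref.\ \cite{velsen}.

The results are asymptotic, and we have not studied their accuracy by simulation. They do not cover non-normal errors, $K$ much larger than $N$, or a search over all zero patterns, of which there are exponentially many. Inadequate candidates may take part in the selection, but they are not part of the benchmark in Eq.\ (\ref{oracle}). We do not show that a particular algorithm finds the global maximum. Theorem \ref{thm1} does apply to whichever root an algorithm returns, provided that its distance from the true mean is bounded.

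\appendix

\section{Proof of Theorem \ref{thm1}}
\label{A}

The estimation error is split into a part that lies in a bounded number of subject directions and a part of small operator norm. The likelihood is nearly quadratic in the second part. As a result, every root is close to the solution of one of a limited number of linear problems, and these can be analysed one at a time.

\subsection{Notation and tools}

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_{2}$ and $\|\cdot\|_{1}$. We fix a small $\eps>0$ and put
\[
\tau=\eps^{14},\qquad u=1-\gamma,\qquad \kappa=K/N,\qquad f(x)=u^{-2}-(u+x)^{-2}.
\]
Constants $C,c>0$ depend on $\lim\gamma$, $q$ and $\rho$, but never on $\eps$ or on the dimension $m$ introduced below. Terms $o(1)$ refer to $N\to\infty$ at fixed $\eps$ and are uniform in all other choices. An event is {\em likely} if it fails with probability at most $e^{-c(\eps)N}$ for large $N$. By (H2), it suffices to treat one candidate on a likely event.

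Define
\[
E=N^{-1/2}\mathcal{E}\Sigma_{0}^{-1/2},\qquad D=N^{-1/2}(ZB-\mu)\Sigma_{0}^{-1/2},\qquad R=E-D.
\]
The elements of $E$ are independent $N(0,1/N)$, and $\|D\|_{2}={\rm dist}(B)$. The matrix $D$ ranges over $D_{0}+L$, where $L$ is a $K$-dimensional space of $N\times p$ matrices and $D_{0}\perp L$. We may assume $\|D_{0}\|_{2}\le\rho$. Let $\cA$ and $\cA'$ be the orthogonal projections on $L$ and on $L'=L+\mathbb{R}D_{0}$. In the Appendices, $a\otimes b$ is the operator $x\mapsto axb^{\rm T}$ on $N\times p$ matrices. For an orthonormal basis $(x_{j})$ of $L$, put
\begin{equation}
T=\TrS\cA=\sum_{j}x_{j}^{\rm T}x_{j},\qquad \Lambda_{0}=N^{-1}\TrR\cA=N^{-1}\sum_{j}x_{j}x_{j}^{\rm T}.
\end{equation}
Then $T$ is similar to $\TrS P_{0}$ and $N\Lambda_{0}=\TrR P_{0}$. Hence $\|T\|\le\|T\|_{2}=o(N)$ and $\Tr\Lambda_{0}=\kappa\le q$.

Let $\phi(R)=\ln\Det R^{\rm T}R$, $\Theta(R)=(R^{\rm T}R)^{-1}$ and $\theta=\Tr\Theta$. Their gradients are $\nabla\phi=2R\Theta$ and $\nabla\theta=-2R\Theta^{2}$. A root satisfies $\cA\nabla\phi(R)=0$, and
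\begin{gather}
2(\cL_{*}-\hat\cL)=N\{\phi(R)-\phi(E)\},\qquad
(\hat\Delta+2\hat\cL)-(\Delta_{*}+2\cL_{*})=N\omega(D),\label{basic}\\
\omega(D)=\theta(E-D)-\theta(E)+\Tr D\,\Theta(E-D)D^{\rm T}.\nonumber
\end{gather}
Moreover ${\rm pen}=N\Tr f(\hat\Lambda)$, where $\hat\Lambda=N^{-1}\TrR\hat P$. We must show that $\omega(D)$ is close to $\Tr f(\hat\Lambda)$. Four standard tools are used.

(T1) {\em Concentration} \cite{vershynin}. If $h$ is $\beta$-Lipschitz in the Frobenius norm, then $P(|h(E)-\EE h|>t)\le2e^{-Nt^{2}/2\beta^{2}}$. If $h$ is $\beta$-Lipschitz only on a set $\mathcal{G}$, and $P(E\in\mathcal{G},\,h\le t_{0})\ge1/2$, then Gaussian isoperimetry gives $P(E\in\mathcal{G},\,h>t_{0}+t)\le e^{-Nt^{2}/2\beta^{2}}$.

(T2) {\em Wishart matrices} \cite{bai,halko}. Delete a bounded number of rows of $E$, and let $S$ be the Gram matrix of the columns of the remaining matrix. Except with probability $e^{-cN}$, that matrix has its singular values in $\mathcal{I}=[\frac34(1-\sqrt\gamma),3]$. Every fixed moment of $\|S\|$ and $\|S^{-1}\|$ is bounded for large $N$. Also $p^{-1}\Tr S^{-1}=u^{-1}+o_{p}(1)$ and $p^{-1}\Tr S^{-2}=u^{-3}+o_{p}(1)$.

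(T3) {\em Cut-off.} In $\phi$ and $\Theta$, multiply the functions $\ln s^{2}$ and $s^{-2}$ of the singular values by a smooth cut-off with values in $[0,1]$ and compact support in $(0,\infty)$. We take it equal to one on a fixed interval that contains the singular values wherever the unmodified functions are needed, and keep the notation. For $\psi\in\{\phi,\theta\}$, we then have everywhere
\begin{equation}
\|\nabla\psi\|\le C,\qquad|\psi''[a_{1},a_{2}]|\le C\|a_{1}\|_{2}\|a_{2}\|_{2},\qquad|\psi'''[a_{1},a_{2},a_{3}]|\le C\|a_{1}\|\,\|a_{2}\|_{2}\|a_{3}\|_{2}.
\label{deriv}
\end{equation}
Also $\Theta$ is bounded and $C$-Lipschitz for both $\|\cdot\|$ and $\|\cdot\|_{2}$. To see this, write the functions as Fourier integrals of $e^{it\mathsf{R}}$, where $\mathsf{R}$ is the symmetric matrix with off-diagonal blocks $R$ and $R^{\rm T}$, and apply Duhamel's formula and H\"older's inequality.

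(T4) {\em Invariance.} If a random traceless symmetric $n\times n$ matrix $U$ has an orthogonally invariant law, then $\EE\langle U,a\rangle^{2}\le Cn^{-2}\|a\|_{2}^{2}\,\EE\|U\|_{2}^{2}$. Indeed, its covariance is scalar on the traceless symmetric matrices.

By invariance under rotations of rows and columns, $\nabla\psi(E)$ has mean zero and scalar covariance. Thus $\EE\|\cA'\nabla\psi(E)\|_{2}^{2}\le C(K+1)/N$, and by (T1) it is likely that
\begin{equation}
\|\cA'\nabla\phi(E)\|_{2}+\|\cA'\nabla\theta(E)\|_{2}\le C.
\label{grad}
\end{equation}

\subsection{Splitting the estimation error}

Let $\cR_{0}\subset\mathbb{R}^{N}$ be spanned by the eigenvectors of $\Lambda_{0}$ with eigenvalue above $\tau$. For a subspace $\cR\supseteq\cR_{0}$, let $\Pi$ be the projection on $\cR$ and let $\bar\Pi=I-\Pi$. Then $\|\bar\Pi\Lambda_{0}\bar\Pi\|\le\tau$. Put
\[
\mathcal{C}_{\cR}=\{\cA(\bar\Pi\Xi):\|\Xi\|_{1}\le1/\eps\}.
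\]

\begin{lemma}
\label{lem1}
For large $N$, the set $\mathcal{C}_{\cR}$ contains a Frobenius $\eps$-net $\mathcal{N}_{\cR}$ of at most $e^{C\eps^{3}N}$ points. Every $x\in L$ can be written as $x^{\rm s}+x^{\rm f}$, with $x^{\rm s}\in\mathcal{C}_{\cR}$, $\langle x^{\rm s},x^{\rm f}\rangle\ge0$ and $\|\bar\Pi x^{\rm f}\|\le\eps\|x\|_{2}^{2}$.
\end{lemma}

\begin{proof}
Let $U=\bar\Pi\cA(E)$. By Wick's theorem, $\EE\Tr(UU^{\rm T})^{2}$ is a sum of three pairings. One equals $\Tr(\bar\Pi\Lambda_{0})^{2}\le q\tau$, and each of the others is at most $N^{-2}\Tr T^{2}=o(1)$. Therefore
\[
\EE\sup_{z\in\mathcal{C}_{\cR}}\langle\sqrt NE,z\rangle=\eps^{-1}\sqrt N\,\EE\|U\|\le C\eps^{-1}\tau^{1/4}\sqrt N.
\]
Sudakov's inequality \cite{vershynin} bounds the logarithm of the size of an $\eps$-separated subset by $C\eps^{-2}$ times the square of this quantity, which is $C\eps^{3}N$.

Let $x^{\rm s}$ be the point of the convex set $\mathcal{C}_{\cR}$ nearest to $x$. Since $x^{\rm f}=x-x^{\rm s}\in L$,
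\[
\langle x^{\rm f},x^{\rm s}\rangle=\max_{z\in\mathcal{C}_{\cR}}\langle x^{\rm f},z\rangle=\eps^{-1}\|\bar\Pi x^{\rm f}\|.
\]
The left-hand side is at most $\|x\|_{2}^{2}$.
\end{proof}

For $z\in\mathcal{N}_{\cR_{0}}$ with $\|z\|_{2}\le\rho+1$, let $\cR(z)$ be spanned by $\cR_{0}$ and the left singular vectors of $D_{0}+z$ with singular value above $\eps$. Let $\mathfrak{R}$ consist of these spaces and $\cR_{0}$. It has at most $e^{C\eps^{3}N}$ members, each of dimension $m\le q/\tau+C/\eps^{2}$. Apply Lemma \ref{lem1} to $D-D_{0}$ and round $x^{\rm s}$ to the net. This shows that every $D\in D_{0}+L$ with $\|D\|_{2}\le\rho$ satisfies
\begin{equation}
\|\bar\Pi D\|\le(2+\rho^{2})\eps\quad\mbox{for some }\cR\in\mathfrak{R}.
\label{flat}
\end{equation}

Given $\cR$, rotate the rows so that $\cR$ corresponds to the first $m$ of them. Write $E=(e;\bar E)$ and $D=(d;\bar D)$ for the two blocks of rows, and put $S=\bar E^{\rm T}\bar E$ and $W=E^{\rm T}E$. By (T2), it is likely that $E$ and all the matrices $\bar E$ have their singular values in $\mathcal{I}$. With Eq.\ (\ref{flat}) and $\eps$ small, this gives
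\begin{equation}
\tfrac14(1-\sqrt\gamma)^{2}I\preceq R^{\rm T}R\preceq(3+\rho)^{2}I\quad\mbox{whenever }\|D\|_{2}\le\rho.
\label{cond}
\end{equation}

\subsection{Perturbations of small operator norm}

For a given $\cR$, define
\[
\tilde\phi(D)=\phi(E-\Pi D)-\langle\nabla\phi(E),\bar\Pi D\rangle+\|\bar\Pi D\|_{2}^{2},\qquad
\tilde\omega(D)=\omega(\Pi D)-\langle\nabla\theta(E),\bar\Pi D\rangle.
\]
For bounded $\|D\|_{2}$, Eq.\ (\ref{deriv}) shows that $\tilde\phi(D)-\phi(E)$ and $\tilde\omega(D)$ are $C$-Lipschitz in $E$. Their gradients in $D$ are within Frobenius distance $C$ of $-\nabla\phi(E)$ and $-\nabla\theta(E)$. Under Eq.\ (\ref{grad}), they are thus also $C$-Lipschitz in $D\in L'$.

\begin{lemma}
\label{lem2}
Fix a constant $C_{0}$. It is likely that
\[
|\phi(E-D)-\tilde\phi(D)|+|\omega(D)-\tilde\omega(D)|\le C\sqrt\eps
\]
for all $\cR\in\mathfrak{R}$ and all $D\in D_{0}+L$ with $\|D\|_{2}\le C_{0}$ and $\|\bar\Pi D\|\le C_{0}\eps$.
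\end{lemma}

\begin{proof}
Put $D_{1}=\Pi D$ and $D_{2}=\bar\Pi D$. For $\psi\in\{\phi,\theta\}$, let
\[
h_{\psi}=\psi(E-D)-\psi(E-D_{1})+\langle\nabla\psi(E),D_{2}\rangle,\qquad h_{0}=\Tr D_{2}\Theta(E)D_{2}^{\rm T}.
\]
Then $\phi(E-D)-\tilde\phi(D)=h_{\phi}-\|D_{2}\|_{2}^{2}$. The two Lipschitz bounds for $\Theta$ give $\omega-\tilde\omega=h_{\theta}+h_{0}+O(\eps)$. By Eq.\ (\ref{deriv}),
\[
h_{\psi}=\langle\nabla\psi(E)-\nabla\psi(E-D_{1}),D_{2}\rangle+\tfrac12\psi''(E)[D_{2},D_{2}]+O(\eps).
\]
The first term is odd in $\bar E$ and has mean zero. The mean of $\psi''(E)$ is scalar by invariance, and Gaussian integration by parts identifies the scalar as $p^{-1}\EE\langle E,\nabla\psi(E)\rangle$. This is $2+o(1)$ for $\phi$ and $-2/u+o(1)$ for $\theta$. Since $\EE h_{0}=\|D_{2}\|_{2}^{2}/u+o(1)$, both differences in the Lemma have mean $O(\eps)+o(1)$.

By (T3), the functions $h_{\phi}$, $h_{\theta}$ and $h_{0}$ are $C\eps$-Lipschitz in $E$ and $C$-Lipschitz in $D$. Each deviates from its mean by $\sqrt\eps$ with probability at most $2e^{-cN/\eps}$. The admissible $D$ have an $\eps$-net of at most $(C/\eps)^{K}$ points. For small $\eps$, a union bound over this net and over $\mathfrak{R}$ completes the proof.
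\end{proof}

\subsection{Reduction to linear problems}

For a positive definite $m\times m$ matrix $\Omega$, let $\cK_{\Omega}$ be the operator $(x;\bar x)\mapsto(\Omega xS^{-1};\bar x)$. Put
\[
y=(e;\bar EW^{-1}),\qquad\Omega(D)=\{I+(e-d)S^{-1}(e-d)^{\rm T}\}^{-1}.
\]
The Woodbury formula gives $\nabla\tilde\phi(D)=-2\cK_{\Omega(D)}(y-D)$. For bounded $\|D\|_{2}$, we have $cI\preceq\Omega(D)\preceq I$.

Let $D$ be a root with $\|D\|_{2}\le\rho$, choose $\cR$ as in Eq.\ (\ref{flat}), and put $\zeta=\cA\cK_{\Omega(D)}(y-D)$. The matrix $\cK_{\Omega(D)}(y-D)$ is within Frobenius distance $C$ of $\frac12\nabla\phi(R)$, which $\cA$ annihilates. Hence $\|\zeta\|_{2}\le C$. Decompose $\zeta$ by Lemma \ref{lem1} for this $\cR$. On $[0,1]$, the function
\[
t\mapsto\phi(E-D-t\zeta^{\rm f})-\tilde\phi(D+t\zeta^{\rm f})
\]
is $O(\sqrt\eps)$ by Lemma \ref{lem2} and has a bounded second derivative. Its derivative at zero, which equals $2\langle\zeta,\zeta^{\rm f}\rangle$, is therefore $O(\eps^{1/4})$. It follows that $\|\zeta^{\rm f}\|_{2}^{2}\le\langle\zeta,\zeta^{\rm f}\rangle\le C\eps^{1/4}$. Thus $\zeta$ is within $C\eps^{1/8}$ of a point $z\in\mathcal{N}_{\cR}$ with $\|z\|_{2}\le C$.

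Round $\Omega(D)$ to a point $\Omega$ of a fixed Frobenius $\eps$-net of $\{cI\preceq\Omega\preceq I\}$. For large $N$, there are at most $e^{C\eps^{3}N}$ triples $(\cR,\Omega,z)$, and their list is non-random. For any triple, write $\cK=\cK_{\Omega}$ and define $D^{*}\in D_{0}+L$ by
\begin{equation}
\cA\cK(y-D^{*})=z.
\label{linear}
\end{equation}
Put $\Omega^{*}=\Omega(D^{*})$. Since $\cK\succeq cI$, the triple assigned to a root satisfies
\begin{equation}
\|D-D^{*}\|_{2}+\|\Omega^{*}-\Omega\|\le C\eps^{1/8}.
\label{close}
\end{equation}

\subsection{The linear problem}

Fix a triple. Let $\cJ$ be the inverse of $\cA\cK\cA$ on $L$, extended by zero. A subscript $11$ denotes the block belonging to the first $m$ rows. Define
\[
\Psi=N^{-1}\TrR\{\cJ(I\otimes S^{-1})\},\qquad\Lambda=\Psi_{11}\Omega,\qquad\bar\kappa=\kappa-\Tr\Lambda=N^{-1}\Tr\cJ(\bar\Pi\otimes I).
\]
The last equality follows from $\Tr\cJ\cK=K$. When $S$ is well conditioned, $0\preceq\Psi\preceq C\Lambda_{0}$. The matrix $\Lambda$ is similar to $\Omega^{1/2}\Psi_{11}\Omega^{1/2}$, which is a diagonal block of $N^{-1}\TrR(\cK^{1/2}\cJ\cK^{1/2})$. Because $\cK^{1/2}\cJ\cK^{1/2}$ is an orthogonal projection, the eigenvalues of $\Lambda$ lie in $[0,\gamma]$.

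Let $P_{E}$ be the projection on the columns of $E$. Let $\mathcal{G}$ be the set on which $E$ and $\bar E$ have their singular values in $\mathcal{I}$, Eq.\ (\ref{grad}) holds, and $\|D^{*}\|_{2}\le C_{1}$. Here $C_{1}\ge\rho+1$ is a large constant.

\begin{lemma}
\label{lem3}
It is likely that the following hold, with $\delta=2\eps$, for every triple with $E\in\mathcal{G}$:
\begin{gather}
N^{-1}\|\cA\{\bar\Pi\otimes(uS^{-1}-I)\}\cA\|_{1}+N^{-1}\|\cA\{(\gamma I-P_{E})\otimes W^{-1}\}\cA\|_{1}+\|(\gamma I-P_{E})_{11}\|\le\delta,\label{i}\\
|\tilde\omega(D^{*})-\Tr f(\Lambda)-2u^{-3}\bar\kappa|\le C\|\Omega^{*}-\Omega\|+\delta,\label{ii}\\
\phi(E)-\tilde\phi(D^{*})\le2\ln\Det(I+\Lambda/u)+u^{-1}\min(\kappa,2\bar\kappa)+\delta.\label{iii}
\end{gather}
\end{lemma}

\begin{proof}
{\em Step 1: one triple suffices.} Subtracting Eq.\ (\ref{linear}) at two points of $\mathcal{G}$ shows that $D^{*}$ is $C$-Lipschitz on $\mathcal{G}$. This uses $\|e-d^{*}\|\le C$, so the constant does not depend on $m$. Since $\cJ$ has rank $K\le qN$, the matrix $\Psi$ is $C$-Lipschitz into the trace norm. Hence both sides of Eqs.\ (\ref{i})--(\ref{iii}) are $C$-Lipschitz on $\mathcal{G}$.

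We show below that, with probability at least $1/2$, we have $E\in\mathcal{G}$ and the inequalities hold with $\delta=C\sqrt\tau+o(1)$. By (T1), they then fail on $\mathcal{G}$ for $\delta=2\eps$ with probability at most $3e^{-c\eps^{2}N}$. This permits a union bound over $e^{C\eps^{3}N}$ triples. In the remaining steps $m$ is bounded as $N\to\infty$, and $\simeq$ means equality up to $o_{p}(1)$.

{\em Step 2: isotropy.} For $U$ symmetric, the matrix elements of $\cA(\bar\Pi\otimes U)\cA$ are $\langle U,x_{j}^{\rm T}\bar\Pi x_{k}\rangle$. Moreover $\sum_{j,k}\|x_{j}^{\rm T}\bar\Pi x_{k}\|_{2}^{2}=N^{2}\Tr(\bar\Pi\Lambda_{0})^{2}\le q\tau N^{2}$. Apply (T4) to the traceless parts of $S^{-1}$ and $S^{-2}$, and use (T2), Markov's inequality and $\|\cdot\|_{1}\le\sqrt K\|\cdot\|_{2}$. With probability at least $0.9$,
\begin{equation}
\|\cA\{\bar\Pi\otimes(S^{-1}-u^{-1}I)\}\cA\|_{1}+\|\cA\{\bar\Pi\otimes(S^{-2}-u^{-3}I)\}\cA\|_{1}\le C\sqrt\tau N.
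\label{iso}
\end{equation}
The projection $P_{E}$ is orthogonally invariant and independent of $W$, and $\sum_{j,k}\|x_{j}W^{-1}x_{k}^{\rm T}\|_{2}^{2}=\Tr(TW^{-1})^{2}$. By (T4) and (H3), the second term of Eq.\ (\ref{i}) is $o_{p}(1)$. So is the third, by (T4). This proves Eq.\ (\ref{i}).

{\em Step 3: conditioning on $S$.} Write $\bar E=OS^{1/2}$ and $\nu=N-m$. The matrix $O$ is a uniform orthonormal frame, and $e$, $O$ and $S$ are independent. For $j=1,2$, the difference $\bar EW^{-j}-\bar ES^{-j}$ has the form $OU$, where $U$ depends on $(e,S)$ and $\|U\|_{2}=O_{p}(1)$. Its projection on $L'$ has conditional mean square at most $\nu^{-1}(\|T\|+1)\|U\|_{2}^{2}\simeq0$. We may therefore replace $W$ by $S$ in $y$ and in the linear terms of $\tilde\phi$ and $\tilde\omega$.

Given $S$, the matrix $y=(e;OS^{-1/2})$ has mean zero and covariance $N^{-1}\Pi\otimes I+\nu^{-1}\bar\Pi\otimes S^{-1}$. For well conditioned $S$, the conditional mean of $\|\cA\cK y\|_{2}^{2}$ is thus at most $C$. Hence $P(E\in\mathcal{G})\ge0.9$ for large $C_{1}$. The pair $(e,O)$ satisfies a Poincar\'e inequality with constant $C/N$ \cite{meckes}. Each quadratic function of $(e,O)$ used below has a gradient of bounded mean square, and so equals its conditional mean up to $o_{p}(1)$. With Eq.\ (\ref{iso}), this gives
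\begin{equation}
\langle\bar ES^{-2},\bar D^{*}\rangle\simeq u^{-3}\bar\kappa+O(\sqrt\tau),\qquad
\langle\bar ES^{-1},\bar D^{*}\rangle\simeq u^{-1}\bar\kappa+O(\sqrt\tau).
\label{light}
\end{equation}
Let $\bar\cJ$ be the block of $\cJ$ belonging to the last $\nu$ rows. It has rank at most $K$, so $\Tr\bar\cJ^{2}\ge2\Tr\bar\cJ-K$. Keeping only the variance due to $O$, we get
\begin{equation}
\|\bar D^{*}\|_{2}^{2}\ge(uN)^{-1}\Tr\bar\cJ^{2}-C\sqrt\tau-o_{p}(1)\ge u^{-1}\max(0,2\bar\kappa-\kappa)-C\sqrt\tau-o_{p}(1).
\label{lightsq}
\end{equation}

Now put $\alpha=\Omega^{-1}$, $r=e-d^{*}$, $g=\Omega rS^{-1}$ and $\cQ=\cK-\cK\cJ\cK$. Write $z=\cA(\bar\Pi\Xi)$ and $w=D_{0}+\bar\Pi\Xi$, where $\|w\|_{2}\le\rho+1/\eps$. Equation (\ref{linear}) says that $g$ consists of the first $m$ rows of $\cQ(y-w)$. Define
\[
\cV=N^{-1}\Pi\otimes I+(u\nu)^{-1}\bar\Pi\otimes I+w\langle w,\cdot\rangle,\qquad H=N^{-1}\TrR\cQ_{11},\qquad
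\Phi_{j}=\TrR\{(\cQ\cV\cQ)_{11}(I\otimes S^{j})\}.
\]
The non-random operator $\cV$ is the conditional second moment of $y-w$, with $S^{-1}$ replaced by $u^{-1}I$. The off-diagonal blocks of $\cQ$ are those of $-\cK\cJ\cK$, and $\cJ=\cA\cJ\cA$, so Eq.\ (\ref{iso}) controls this replacement. Consequently,
\begin{equation}
ge^{\rm T}\simeq H,\qquad\|gS^{j}g^{\rm T}-\Phi_{j}\|_{1}\le C\sqrt\tau+o_{p}(1)\quad(j=0,1).
\label{moments}
\end{equation}

{\em Step 4: leaving out one row.} With $F=I+\alpha H$, we claim that
\begin{equation}
F\simeq(uI+\Lambda)^{-1},\qquad\alpha\Phi_{0}\alpha\simeq F\alpha\Phi_{1}\alpha F^{\rm T}.
\label{cavity}
\end{equation}
The operator $\cQ$ is the inverse of the compression of $\cK^{-1}$ to $L^{\perp}$, extended by zero, and $0\preceq\cQ\preceq\cK$. Let $s_{1},\ldots,s_{\nu}$ be the rows of $\bar E$, and let $V_{n}$ map $v\in\mathbb{R}^{m}$ to $(vs_{n}^{\rm T};0)$. Then $\cK^{-1}=\sum_{n}V_{n}\alpha V_{n}^{\rm T}+\bar\Pi\otimes I$. Therefore
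\begin{equation}
\alpha\,N^{-1}\sum_{n}V_{n}^{\rm T}\cQ V_{n}=\gamma I-\Lambda,\qquad\Phi_{1}=\sum_{n}V_{n}^{\rm T}\cQ\cV\cQ V_{n}.
\label{sums}
\end{equation}
The first identity is the partial trace of the $11$ block of $\cK^{-1}\cQ=I-\cJ\cK$.

The matrices $H$, $\Lambda$, $\Phi_{0}$ and $\Phi_{1}$ have bounded moments by (T2). Where the singular values of $\bar E$ lie in $\mathcal{I}$, the resolvent identity shows that they are Lipschitz in $\bar E$, with constants independent of $N$. By (T1), they differ from their means by $o(1)$ in every fixed moment.

Let $\cQ_{n}$ be $\cQ$ with $s_{n}$ omitted, and put $H_{n}=V_{n}^{\rm T}\cQ_{n}V_{n}$. The Woodbury formula gives
\[
\cQ=\cQ_{n}-\cQ_{n}V_{n}(\Omega+H_{n})^{-1}V_{n}^{\rm T}\cQ_{n},\qquad V_{n}^{\rm T}\cQ=\Omega(\Omega+H_{n})^{-1}V_{n}^{\rm T}\cQ_{n}.
\]
The row $s_{n}$ is independent of $\cQ_{n}$, and $\cQ-\cQ_{n}$ has rank at most $m$. Hence $H_{n}-\EE H\to0$ in every fixed moment. Put $\Gamma=\Omega+\EE H$. The expectation of the first identity in Eq.\ (\ref{sums}) gives $\gamma I-\Lambda\simeq I-\Gamma^{-1}\Omega$. Since $F\simeq\alpha\Gamma$, this is the first claim.

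Next, $NV_{n}^{\rm T}\cQ_{n}\cV\cQ_{n}V_{n}$ has bounded moments, and its mean over $s_{n}$ is $\TrR(\cQ_{n}\cV\cQ_{n})_{11}$. This differs from $\Phi_{0}$ by $o(1)$ in mean. For the first two terms of $\cV$, that follows from the rank bound. For the third, it follows from $V_{n}^{\rm T}\cQ_{n}w$ being $O(N^{-1/2})$ in every fixed moment. The expectation of the second identity in Eq.\ (\ref{sums}) now gives $\Phi_{1}\simeq\Omega\Gamma^{-1}\Phi_{0}\Gamma^{-1}\Omega$, which is the second claim.

{\em Step 5: evaluation.} Put $\alpha^{*}=(\Omega^{*})^{-1}=I+rS^{-1}r^{\rm T}$. Since $rS^{-1}=\alpha g$, Eqs.\ (\ref{moments}) and (\ref{cavity}) give
\begin{equation}
I+rS^{-1}e^{\rm T}\simeq F,\qquad\|rS^{-2}r^{\rm T}-F(\alpha^{*}-I)F^{\rm T}\|_{1}\le C\sqrt\tau+o_{p}(1).
\label{rr}
\end{equation}
By (T2), $eS^{-1}e^{\rm T}\simeq\gamma u^{-1}I$ and $eS^{-2}e^{\rm T}\simeq\gamma u^{-3}I$, so $\Tr S^{-1}-\Tr W^{-1}\simeq m\gamma u^{-2}$. Substitute $\Theta(E-\Pi D^{*})=S^{-1}-S^{-1}r^{\rm T}\Omega^{*}rS^{-1}$ and $d^{*}=e-r$ in the definition of $\omega$. This gives the identity
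\[
\omega(\Pi D^{*})=\Tr S^{-1}-\Tr W^{-1}+\Tr eS^{-1}e^{\rm T}+m-\Tr\Omega^{*}\{rS^{-2}r^{\rm T}+(I+rS^{-1}e^{\rm T})(I+rS^{-1}e^{\rm T})^{\rm T}\}.
\]
Because $\gamma u^{-2}+\gamma u^{-1}+1=u^{-2}$, Eq.\ (\ref{rr}) yields
\[
\omega(\Pi D^{*})\simeq mu^{-2}-\Tr\Omega^{*}F\alpha^{*}F^{\rm T}+O(\sqrt\tau)\simeq2u^{-1}\Tr G-\Tr\Omega^{*}G\alpha^{*}G^{\rm T}+O(\sqrt\tau),
\]
where $G=u^{-1}I-(uI+\Lambda)^{-1}$. We have $\|G\|_{2}\le C\|\Lambda\|_{2}\le C$. Replacing $(\Omega^{*},\alpha^{*})$ by $(\Omega,\alpha)$ therefore costs at most $C\|\Omega^{*}-\Omega\|$. As $\Omega G$ is symmetric, the result is $2u^{-1}\Tr G-\Tr G^{2}=\Tr f(\Lambda)$. Together with Eq.\ (\ref{light}), this proves Eq.\ (\ref{ii}).

Finally, two applications of the Cauchy-Schwarz inequality give
\[
\alpha^{*}\succeq I+rS^{-1}e^{\rm T}(eS^{-1}e^{\rm T})^{-1}eS^{-1}r^{\rm T}\simeq I+\frac{u}{\gamma}(F-I)(F-I)^{\rm T}\succeq uFF^{\rm T}.
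\]
Hence $\phi(E-\Pi D^{*})-\phi(E)\simeq\ln\Det(u\alpha^{*})\ge-2\ln\Det(I+\Lambda/u)-o_{p}(1)$. Together with Eqs.\ (\ref{light}) and (\ref{lightsq}), this proves Eq.\ (\ref{iii}).
\end{proof}

\subsection{Identification of the penalty}

Take a root and its triple, on the intersection of the likely events above. By Eq.\ (\ref{close}), we have $E\in\mathcal{G}$. Let $P_{R}$ be the projection on the columns of $R$, and put $\hat\cK=(I-P_{R})\otimes\Theta(R)$. The partial trace $\TrR$ is unchanged by conjugation on the response factor. Therefore $N\hat\Lambda=\TrR\hat\cA$, where $\hat\cA$ is the orthogonal projection on $\hat\cK^{1/2}L$. We first show that
\begin{equation}
\|\cA(\hat\cK-\cK)\cA\|_{1}\le C\eps N.
\label{KK}
\end{equation}

The matrices $\Theta(R)$, $W^{-1}$ and $S^{-1}$ differ by at most $C(1+\sqrt m)$ in Frobenius norm, and $\|(I\otimes U)\cA\|_{1}\le(K\|T\|)^{1/2}\|U\|_{2}$ for any $U$. They can thus be interchanged at a cost of $o(N)$. Now let $U=P_{E}-P_{R}$, so that $\|U\|_{2}\le C$. The matrix $\Omega(D)$ is the $11$ block of $I-P_{E-\Pi D}$, so Eq.\ (\ref{flat}) gives $\|(I-P_{R})_{11}-\Omega\|\le C\eps$. Up to an error $C\eps$ in operator norm,
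\[
(I-P_{R})-(\Omega\oplus uI)=(\gamma I-P_{E})-\Pi(\gamma I-P_{E})\Pi+U\bar\Pi+\bar\Pi U\Pi.
\]
The first two terms are controlled by Eq.\ (\ref{i}), as is the difference between $(\Omega\oplus uI)\otimes S^{-1}$ and $\cK$. For the last two terms, use
\[
\|(U\bar\Pi\otimes I)\cA\|_{1}^{2}\le KN\Tr U\bar\Pi\Lambda_{0}\bar\Pi U\le C\tau N^{2}
\]
and its transpose. This proves Eq.\ (\ref{KK}).

Put $\mathcal{X}=\hat\cK^{1/2}\cJ^{1/2}$. Then $\hat\cA$ is the projection on the range of $\mathcal{X}$, and Eq.\ (\ref{KK}) gives
\[
\|\hat\cA-\mathcal{X}\mathcal{X}^{\rm T}\|_{1}\le\|\cA-\mathcal{X}^{\rm T}\mathcal{X}\|_{1}\le C\eps N.
\]
Take partial traces and again replace $\Theta(R)$ by $S^{-1}$. This yields
\[
|\Tr\hat\Lambda-\kappa|+\|\hat\Lambda-(I-P_{R})\Psi(I-P_{R})\|_{1}\le C\eps.
\]
Write $f(x)=2u^{-3}x-f_{2}(x)$. Since $0\le f_{2}'(x)\le Cx$ for $x\ge0$, the function $\Tr f_{2}$ is Frobenius-Lipschitz on positive semidefinite matrices of bounded Frobenius norm. We have $\|\Psi\bar\Pi\|_{2}^{2}\le\|\bar\Pi\Psi\bar\Pi\|\Tr\Psi\le C\tau$, so $\Psi$ may be replaced by $\Pi\Psi\Pi$ in $\Tr f_{2}$. The non-zero eigenvalues are then those of $\Psi_{11}^{1/2}(I-P_{R})_{11}\Psi_{11}^{1/2}$. This matrix is within Frobenius distance $C\eps$ of $\Psi_{11}^{1/2}\Omega\Psi_{11}^{1/2}$, which has the eigenvalues of $\Lambda$. Hence
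\begin{equation}
\Tr f(\hat\Lambda)=2u^{-3}\kappa-\Tr f_{2}(\Lambda)+O(\eps)=\Tr f(\Lambda)+2u^{-3}\bar\kappa+O(\eps).
\label{ident}
\end{equation}

Lemma \ref{lem2} and Eqs.\ (\ref{close}), (\ref{ii}) and (\ref{ident}) give $|\omega(D)-\Tr f(\hat\Lambda)|\le C\eps^{1/8}$. With Eq.\ (\ref{basic}) and $\eps$ small, this is the first inequality of Eq.\ (\ref{main}).

For the second, put $h(x)=f(x)-2\ln(1+x/u)$. This function is concave on $[0,\gamma]$, with $h(0)=0$ and $h(\gamma)=\gamma c_{\gamma}$. Using Eq.\ (\ref{iii}) as well, we obtain
\[
N^{-1}(\hat\Delta-\Delta_{*})=\phi(R)-\phi(E)+\omega(D)\ge\Tr h(\Lambda)+h'(0)\bar\kappa-C\eps^{1/8}\ge c_{\gamma}\kappa-C\eps^{1/8}.
\]
This completes the proof of Theorem \ref{thm1}.

\section{Proof of Theorem \ref{thm2}}
\label{B}

In this Appendix $D_{0}$ is unrestricted, and constants may depend on $a$ and $b$. Put $\ell(D)=\ln\Det(I+D^{\rm T}D)$, and let $\phi_{0}$ denote $\phi$ without cut-off.

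\begin{lemma}
\label{lem4}
With probability at least $1-e^{-cN}$, every $D\in L'$ with $R^{\rm T}R\succeq aI$ satisfies
\[
\phi_{0}(E-D)-\phi_{0}(E)\ge c\,\ell(D)-C.
\]
\end{lemma}

\begin{proof}
{\em Step 1: the mean.} We show that, for every fixed $D$,
\begin{equation}
\EE\phi_{0}(E-D)-\EE\phi_{0}(E)\ge\frac{N-p-1}{N-2}\,\ell(D).
\label{mean}
\end{equation}
Let $v\sim N_{n}(0,I/N)$ with $n\le N$, and let $v_{0}$ be fixed. Then $N\|v+v_{0}\|^{2}$ is $\chi^{2}_{n+2J}$, where $J$ is Poisson with mean $t=N\|v_{0}\|^{2}/2$. The derivative of $\EE\ln\chi^{2}_{n+2J}$ in $t$ is $\EE(n/2+J)^{-1}\ge(N/2+t)^{-1}$. Hence $\EE\ln\|v+v_{0}\|^{2}-\EE\ln\|v\|^{2}\ge\ln(1+\|v_{0}\|^{2})$.

By invariance, take $D$ diagonal, and switch on its singular values $\sigma_{j}$ one at a time. Column $j$ enters the determinant through its squared distance to the span of the other columns. Switching on $\sigma_{j}$ thus adds at least $\EE\ln(1+\sigma_{j}^{2}h)\ge\ln(1+\sigma_{j}^{2})\,\EE h$, where $h\le1$ is the squared distance of the $j$-th coordinate vector to that span.

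We have $h^{-1}=1+v^{\rm T}(U^{\rm T}U)^{-1}v$. Here $v$ is row $j$ of the other columns, which is pure noise, and $U$ holds their remaining rows. Conditionally on the other columns of $U$, each diagonal element of $(U^{\rm T}U)^{-1}$ is $N$ divided by a noncentral $\chi^{2}_{N-p+1}$ variable. So $\EE h^{-1}\le1+(p-1)/(N-p-1)$, and Jensen's inequality gives Eq.\ (\ref{mean}).

{\em Step 2: a process indexed by subspaces.} Put $D_{\rm a}=(I+D^{\rm T}D)^{-1/2}$ and $D_{\rm b}=DD_{\rm a}$. These blocks form an orthonormal frame of the graph of $D$. Let $\Pi_{D}$ be the projection on that graph. Then
\[
\phi_{0}(E-D)=\ell(D)+\phi_{0}(ED_{\rm a}-D_{\rm b}).
\]
Suppose that $\|E\|\le3$ and $R^{\rm T}R\succeq aI$. For a unit vector $v$, we have $\|Rv\|\ge\max(\sqrt a,\|Dv\|-3)$. The singular values of $ED_{\rm a}-D_{\rm b}$ therefore lie in a fixed interval $[c,4]$. Take the cut-off equal to one there and on $\mathcal{I}$, and note that $\phi\ge\phi_{0}$ on matrices of norm at most $4$.

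Let $E^{\circ}$ be the point of $\{\|\cdot\|\le3\}$ nearest to $E$, and let $\Upsilon(D)$ be $\phi(E^{\circ}D_{\rm a}-D_{\rm b})-\phi(E^{\circ})$ minus its mean. By (T2), the exceptional values of $E$ contribute $o(1)$ to the bound on this mean, uniformly in $D$. When the singular values of $E$ lie in $\mathcal{I}$, Eq.\ (\ref{mean}) thus gives
\begin{equation}
\phi_{0}(E-D)-\phi_{0}(E)\ge c\,\ell(D)+\Upsilon(D)-o(1)
\label{lower}
\end{equation}
for all $D$ in the Lemma. The process does not depend on the choice of frame, and two frames can be aligned to within $\|\Pi_{D}-\Pi_{D'}\|_{2}$. By Eq.\ (\ref{deriv}), the increment $\Upsilon(D)-\Upsilon(D')$ is $C\|\Pi_{D}-\Pi_{D'}\|_{2}$-Lipschitz in $E$.

{\em Step 3: covering numbers.} For $t\ge1$, let $\mathcal{H}(v)$ be the logarithm of the covering number of $\{\Pi_{D}:D\in L',\ \ell(D)\le t\}$ at Frobenius radius $v$. On this set, $\|\Pi_{D}-\Pi_{0}\|_{2}^{2}\le2t$ and $\|D\|_{2}^{2}\le e^{t}$. Since $\|\Pi_{D}-\Pi_{D'}\|_{2}\le\sqrt2\|D-D'\|_{2}$,
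\begin{equation}
\mathcal{H}(v)\le CN\{t+\ln(1+1/v)\}.
\label{crude}
\end{equation}
We also need, for each small $\eta>0$,
\begin{equation}
\mathcal{H}(C\eta\sqrt t)\le N(C\eta^{2}t+C_{\eta}).
\label{fine}
\end{equation}

Let $n(s)$ count the singular values of $D$ above $s$. Then $\sum_{j\ge1}2^{j}n(e^{2^{j}})\le\ell(D)\le t$. Consider the first $\lceil\eta^{-2}\rceil$ numbers $s=e^{2^{j}}$ that exceed $1/\eta$. For one of them, $n(s)\le n_{s}=\lfloor\eta^{2}t/\ln s\rfloor$. Deleting the singular values above this $s$ gives a matrix $D'$ with $\|\Pi_{D}-\Pi_{D'}\|_{2}^{2}\le2\eta^{2}t$ and $\|D'\|_{2}^{2}\le2s^{2}t$. It lies in the cone $L'+\{\mbox{rank}\le n_{s}\}$, which is the image of a quadratic map in $k=K+1+(N+p)n_{s}$ variables.

The unit ball of such a cone can be covered by $(2/v)^{Ck}$ balls of radius $v<1$. This follows from an argument of Dudley \cite{dudley}. Any $A$ unit vectors at mutual distance at least $v$ are strictly separated by some $h=k+\lceil Cv^{-1}\ln A\rceil$ hyperplanes through the origin, as a random choice shows. By Warren's theorem \cite{warren}, $h\ge k$ polynomials of degree at most two in $k$ variables have at most $(8eh/k)^{k}$ strict sign patterns. Thus $A\le(8eh/k)^{k}$, which gives $\ln A\le Ck\ln(2/v)$. Discretizing the radius extends the bound to the ball.

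With $v=\eta/s$, the logarithm of the covering number is at most $Ck\ln s\le N(C_{\eta}+C\eta^{2}t)$. A union over the values of $s$ proves Eq.\ (\ref{fine}).

{\em Step 4: chaining.} Dudley's entropy bound \cite{vershynin} and Eqs.\ (\ref{crude}) and (\ref{fine}) give
\[
\EE\sup_{\ell(D)\le t}|\Upsilon(D)|\le CN^{-1/2}\int_{0}^{\sqrt{2t}}\sqrt{\mathcal{H}(v)}\,dv\le C\eta t+C_{\eta}\sqrt t.
\]
The supremum is $C\sqrt t$-Lipschitz in $E$, so it exceeds its mean by $\eta t$ with probability at most $2e^{-c\eta^{2}tN}$. Sum over $t=1,2,\ldots$, take $\eta$ small, and substitute in Eq.\ (\ref{lower}).
\end{proof}

We now prove the Theorem under (F1). By (H2), the events used below hold for all candidates at once. For an adequate candidate, $D_{0}$ is feasible by Eq.\ (\ref{cond}), and $\phi_{0}(E-D_{0})-\phi_{0}(E)\le C$ by Eqs.\ (\ref{deriv}) and (\ref{grad}). Its fit therefore satisfies $\phi_{0}(R)-\phi_{0}(E)\le C$. Every penalty lies between $0$ and $2qN/u^{3}$, so the selected fit satisfies the same bound with a larger constant.

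Lemma \ref{lem4} bounds $\ell(D)$ for all these fits. Hence $\|D\|_{2}\le\rho$ for a constant $\rho$. By Eq.\ (\ref{cond}) with radius $\rho+1$, a neighbourhood of each of these fits is feasible, so they are roots. Equations (\ref{oracle}) and (\ref{ratio}) now follow from the two inequalities of Theorem \ref{thm1}.

Under (F2), it suffices to show that $R^{\rm T}R\succeq aI$ holds for all $B$ and some small $a$, since the floor $a\Sigma_{0}$ is then inactive. Project the rows on the orthogonal complement of all covariates of the candidate. This turns $R$ into an $n\times p$ matrix $E'-D'$ that does not depend on $B$, with $n\ge p+cN$. Its smallest singular value is at least that of $U=E'D'_{\rm a}-D'_{\rm b}$. Assume $\|E\|\le3$, so that $\|U\|\le4$. For a unit vector $v$ with $\|D'_{\rm a}v\|<1/8$, we have $\|Uv\|\ge1/2$. For any other unit vector, the bound on the Gaussian density gives $P(\|Uv\|\le5t)\le(Ct)^{n}$. A $t$-net of the sphere has at most $(3/t)^{p}$ points. For a small constant $t$, the smallest singular value of $U$ is therefore at least $t$, except with probability $e^{-cN}$.

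\section{Proof of Theorem \ref{thm3} and details about the examples}
\label{C}

\subsection{Weakly related covariates}

Under Eq.\ (\ref{weak}), $\|\Lambda_{0}\|\to0$. For large $N$ we then have $\cR_{0}=\{0\}$, and $\Tr\Lambda\le Cm\|\Lambda_{0}\|=o(1)$ for every triple. Theorem \ref{thm2} and Eq.\ (\ref{ident}) give Eq.\ (\ref{count}). Lemma \ref{lem2} and Eqs.\ (\ref{close}) and (\ref{iii}) give
\[
\phi(E)-\phi(R)\le\kappa/u+C\eps^{1/8}.
\]

For the reverse inequality, let $D_{0}=0$ and $x=\frac12\cA\nabla\phi(E)$. By invariance, $\EE\|x\|_{2}^{2}=\kappa/u+o(1)$, so it is likely that $\|x\|_{2}^{2}=\kappa/u+O(\eps)$. By (T1) and Lemma \ref{lem1}, it is also likely that $|\langle x,z\rangle|\le\eps$ for all $z\in\mathcal{N}_{\{0\}}$ with $\|z\|_{2}\le C$. Thus $\|x^{\rm s}\|_{2}^{2}\le\langle x,x^{\rm s}\rangle\le C\eps$. The point $D=x^{\rm f}$ is feasible by Eq.\ (\ref{cond}), and Lemma \ref{lem2} with $\cR=\{0\}$ gives
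\[
\phi(E)-\phi(E-x^{\rm f})=2\langle x,x^{\rm f}\rangle-\|x^{\rm f}\|_{2}^{2}+O(\sqrt\eps)=\kappa/u+O(\sqrt\eps).
\]
This proves the first part of Eq.\ (\ref{wilks}). The second part follows from Theorem \ref{thm1} and Eq.\ (\ref{count}).

\subsection{Sufficient conditions}

If $P_{Z}$ is the projection on all covariates of the candidate, then $\cA\preceq P_{Z}\otimes I$. Hence $\|T\|\le M$ and $\Tr T^{2}\le MK$.

Next, rescale the responses so that $\Sigma_{0}$ is a correlation matrix, and let $\chi$ be its condition number. Let $P_{i}$ be the projection on the columns of $X_{i}$. Bounding the inverse in Eq.\ (\ref{P0}) by $\|\Sigma_{0}\|(X^{\rm T}X)^{-1}$ gives
\[
\|T\|\le\chi\max_{i}k_{i},\qquad N\Lambda_{0}\preceq\chi\sum_{i}P_{i}.
\]
This verifies the conditions stated after (H3). For independent standard normal covariates with bounded $k_{i}$, we have $\|\sum_{i}P_{i}\|=O_{p}(1)$. For bounded $\chi$, this gives Eq.\ (\ref{weak}).

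\subsection{Dependence on the true covariance}

Let $\mu=0$ and let $p$ be even. The odd equations have a single covariate $z_{1}$ and the even equations a single covariate $z_{2}$, where the angle between $z_{1}$ and $z_{2}$ is $N^{-1}$. Then $M=2$, so (H3) and (F2) hold for every $\Sigma_{0}$.

If $\Sigma_{0}=I$, then $\cA$ is within $o(1)$ in operator norm of the projection on ${\rm span}(z_{1})\otimes\mathbb{R}^{p}$. Now let $\Sigma_{0}$ be block diagonal, with $2\times2$ blocks of correlation $1-N^{-4}$. The two whitened response directions of a block make an angle $O(N^{-2})$, up to sign. In this case $\cA$ is within $o(1)$ of the projection on the product of ${\rm span}(z_{1},z_{2})$ and a space of dimension $p/2$.

At the fit, the compression of $\hat\cK$ to ${\rm span}(z_{1},z_{2})\otimes\mathbb{R}^{p}$ is a Kronecker product of bounded condition number. The two leading eigenvalues of $\hat\Lambda$ are therefore $(\gamma,0)+o_{p}(1)$ in the first case and $(\gamma/2,\gamma/2)+o_{p}(1)$ in the second. By Theorems \ref{thm1} and \ref{thm2}, the required penalties are $Nf(\gamma)$ and $2Nf(\gamma/2)$, up to $o_{p}(N)$. They differ by order $N$, because $f$ is strictly concave and $f(0)=0$.

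\end{document}
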